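\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\dom}{dom}
\newcommand{\A}{\mathbf{A}}
\newcommand{\QfDefAlg}{\ensuremath{\mathrm{QfDefAlg}}}
\newcommand{\Clique}{\ensuremath{\mathrm{Clique}}}

\title{A direct proof that Quantifier-free Definability in Finite
Algebraic Structures is coNP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campercholi, Tellechea and Ventura proved that it is coNP-complete to decide
whether a relation, given as a list of tuples, is quantifier-free definable
in a finite algebra, given by its operation tables. Their proof relies on the
hardness of the corresponding problem for graphs. We give a self-contained
proof by a single reduction from Clique. The algebra produced has one
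commutative binary operation, and the relation produced has just one tuple.
\end{abstract}

\section{Introduction}

A formula of a logic $\mathcal{L}$, interpreted in a finite structure,
determines the relation formed by the tuples that satisfy it. The
\emph{definability problem} for $\mathcal{L}$ goes in the opposite direction:
it starts from the structure and a target relation, and asks whether some
formula determines that relation. Its complexity varies widely with
$\mathcal{L}$. The problem is in P for basic modal logic \cite{AKS}, it is
GI-complete under Turing reductions for first-order logic \cite{AD}, and it is
coNEXPTIME-complete for primitive positive formulas \cite{W}. For
quantifier-free formulas it is coNP-complete. This was shown for relational
structures by Areces, Campercholi, Penazzi and Ventura \cite{ACPV}, and for
algebras by Campercholi, Tellechea and Ventura \cite[Thm 2]{CTV}, whose proof
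shows that one commutative binary operation is enough for hardness. This note
gives a simpler proof of the theorem for algebras. As in those articles, the
target is an explicit list of tuples, and its arity is part of the input.

A small example contains the whole idea. On the set $\{0,1,2,3,4\}$ put
\[
1\cdot2=2\cdot1=1,\qquad 3\cdot4=4\cdot3=3,
\]
and let all other products be $0$. The formula
$x\cdot y=x\wedge x\cdot x\neq x$ defines $\{(1,2),(3,4)\}$. No
quantifier-free formula defines $\{(3,4)\}$, because the map $0\mapsto0$,
$3\mapsto1$, $4\mapsto2$ is an isomorphism between subalgebras. If we reset
$1\cdot2$ and $2\cdot1$ to $0$, however, the formula above does define
$\{(3,4)\}$. Think of $\{1,2\}$ and $\{3,4\}$ as edges of a graph: the second
edge is definable exactly when the first is absent. We shall do the same with
cliques in place of edges.

The earlier hardness proof consists of two reductions. In
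\cite[Thm 2]{ACPV} the Induced Path problem is reduced to definability in
graphs, by adding a disjoint path to the input and taking its two traversals
as the target. In \cite{CTV} the graph is then encoded as an algebra with two
extra elements, and partial isomorphisms are transferred from the graph to the
algebra and back. Both reductions use both directions of a semantic
characterization of definability due to Campercholi and Vaggione \cite{CV}.
Our hardness proof has one reduction, and it is verified by exhibiting one
formula and one isomorphism. It needs only the immediate direction of the
characterization, and it gives hardness for targets with a single tuple. For
membership in coNP we use the same certificate as \cite{ACPV,CTV}, and supply
the details.

The idea of adding a disjoint copy of the sought subgraph is taken from
\cite{ACPV}. It is applied to cliques in \cite[Lemma 8]{ACPV}, but there the
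target must contain all $k!$ enumerations of the added $k$-clique, so that
reduction is not polynomial and serves only for parameterized hardness. Our
operation is a commutative variant of that of Shallon's \emph{graph algebras}
\cite{MS}, in which $x\cdot y$ is $x$ on edges and $0$ elsewhere; these have
been used in other hardness proofs, e.g., in \cite{J}. Breaking symmetry by
ordering the vertices is also a standard device. What we contribute is the
observation that they fit together: if an edge returns its \emph{smaller}
endpoint, then the operation is commutative and yet tells the $k!$
enumerations apart, so one of them suffices as the target.

Section~\ref{sec:prelim} states the problem and proves the characterization we
need. The main theorem is proved in Section~\ref{sec:main}, and
Section~\ref{sec:concl} comments on the scope of the argument. The only result
we use without proof is the NP-completeness of Clique.

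\section{Preliminaries}\label{sec:prelim}

An \emph{algebra} $\A$ is a nonempty set $A$ with finitely many finitary
operations; constants count as operations of arity $0$. A
\emph{quantifier-free formula} is a boolean combination of equations between
terms. For $k\geq1$, a relation $R\subseteq A^{k}$ is \emph{qf-definable} in
$\A$ if $R=\{\bar a\in A^{k}:\A\models\varphi(\bar a)\}$ for some
quantifier-free $\varphi(x_{1},\dots,x_{k})$ in the vocabulary of $\A$. The
problem under study is the following.

\medskip
\noindent\QfDefAlg

\noindent\emph{Input}: A finite algebra $\A$, given by the list of its
elements and its operation tables, and a relation $R\subseteq A^{k}$, given by
the list of its tuples.

\noindent\emph{Question}: Does some quantifier-free formula define $R$ in
$\A$?
\medskip

A \emph{subuniverse} of $\A$ is a nonempty subset closed under the operations.
A \emph{subisomorphism} of $\A$ is an injective map $\gamma$ from a
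subuniverse into $A$ that commutes with the operations. We apply $\gamma$ to
tuples coordinatewise, and say that it \emph{preserves} $R$ if
$\gamma\bar a\in R$ whenever $\bar a\in R\cap(\dom\gamma)^{k}$. The next
result is a special case of \cite[Thm 3.1]{CV}. We include the standard proof.

\begin{thm}\label{thm:sem}
For a finite algebra $\A$ and $R\subseteq A^{k}$, the following are
equivalent:
\begin{enumerate}
\item $R$ is qf-definable in $\A$.
\item Every subisomorphism of $\A$ preserves $R$.
\end{enumerate}
\end{thm}

\begin{proof}
(1)$\Rightarrow$(2). Let $\gamma$ be a subisomorphism and
$\bar a\in(\dom\gamma)^{k}$. By induction on terms,
$\gamma(t^{\A}(\bar a))=t^{\A}(\gamma\bar a)$. As $\gamma$ is injective,
$\bar a$ and $\gamma\bar a$ satisfy the same equations, and hence the same
quantifier-free formulas.

(2)$\Rightarrow$(1). Let $\bar a\in R$ and $\bar b\in A^{k}\setminus R$. If
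they satisfied the same equations, then
$t^{\A}(\bar a)\mapsto t^{\A}(\bar b)$, with $t$ ranging over the terms in
$x_{1},\dots,x_{k}$, would be well defined and injective. It would thus be a
subisomorphism sending $\bar a$ to $\bar b$, contrary to (2). So some equation
or negated equation $\delta_{\bar a,\bar b}$ is true of $\bar a$ and false of
$\bar b$. Then
$\bigvee_{\bar a\in R}\bigwedge_{\bar b\in A^{k}\setminus R}
\delta_{\bar a,\bar b}$ defines $R$. (Read an empty disjunction as
$x_{1}\neq x_{1}$ and an empty conjunction as $x_{1}=x_{1}$.)
\end{proof}

\section{\texorpdfstring{\QfDefAlg}{QfDefAlg} is coNP-complete}
\label{sec:main}

Graphs are undirected and have no loops, and a \emph{$k$-clique} is a set of
$k$ pairwise adjacent vertices. The following problem is NP-complete \cite{K};
the bounds on $k$ exclude only trivial instances.

\medskip
\noindent\Clique

\noindent\emph{Input}: A graph $\mathbf{G}$ with vertices $1,\dots,n$ and an
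integer $k$ with $2\leq k\leq n$.

\noindent\emph{Question}: Does $\mathbf{G}$ have a $k$-clique?
\medskip

\begin{thm}\label{thm:main}
\QfDefAlg{} is coNP-complete. It remains so when the algebra has a single
operation, which is binary and commutative, and the target has a single tuple.
\end{thm}

\begin{proof}
\emph{Hardness.} Given an instance $\langle\mathbf{G},k\rangle$ of \Clique,
let $\mathbf{H}$ be the disjoint union of $\mathbf{G}$ and the complete graph
on $n+1,\dots,n+k$. Let $\A$ be the algebra on $\{0,1,\dots,n+k\}$ with the
commutative operation
\[
x\cdot y=\begin{cases}
\min(x,y) & \text{if $x$ and $y$ are adjacent vertices of $\mathbf{H}$,}\\
0 & \text{otherwise,}
\end{cases}
\]
and let $\bar a=(n+1,\dots,n+k)$. The instance $\langle\A,\{\bar a\}\rangle$
is computable in polynomial time. We show that $\{\bar a\}$ is qf-definable in
$\A$ if and only if $\mathbf{G}$ has no $k$-clique.

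Suppose $\mathbf{G}$ has no $k$-clique. All squares in $\A$ are $0$, so
$x\cdot x\neq x$ says that $x\neq0$. For such an $x$, the equation
$x\cdot y=x$ says that $x$ and $y$ are adjacent and $x<y$. Therefore
\[
\bigwedge_{1\leq i<j\leq k}
\bigl(x_{i}\cdot x_{j}=x_{i}\;\wedge\;x_{i}\cdot x_{i}\neq x_{i}\bigr)
\]
holds precisely of the $k$-cliques of $\mathbf{H}$ listed in increasing order.
The only $k$-clique of $\mathbf{H}$ is the one we added, so this formula
defines $\{\bar a\}$.

Suppose instead that $\mathbf{G}$ has a $k$-clique $b_{1}<\dots<b_{k}$. On
each of the sets $\{0,a_{1},\dots,a_{k}\}$ and $\{0,b_{1},\dots,b_{k}\}$,
every square is $0$ and the product of two distinct elements is the smaller
one. So both sets are subuniverses, and the increasing bijection from the
first to the second is a subisomorphism. It sends $\bar a$ to
$\bar b\neq\bar a$, and by (1)$\Rightarrow$(2) of Theorem~\ref{thm:sem},
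$\{\bar a\}$ is not qf-definable.

\medskip
\emph{Membership.} By Theorem~\ref{thm:sem}, an arbitrary instance
$\langle\A,R\rangle$ is negative exactly when some subisomorphism $\gamma$
fails to preserve $R$. Take $\gamma$, written as a list of at most $|A|$
pairs, as the certificate. The verifier checks that $\gamma$ is an injective
function. For each table entry $f(\bar c)=d$ whose arguments $\bar c$ all lie
in $\dom\gamma$, it checks that $d\in\dom\gamma$ and
$f(\gamma\bar c)=\gamma d$. Finally, it scans $R$ for a tuple
$\bar c\in(\dom\gamma)^{k}$ with $\gamma\bar c\notin R$. All of this takes
time polynomial in the size of the input.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

One reduction from \Clique{} recovers the complexity theorem of \cite{CTV},
including its restriction to one commutative binary operation, and shows that
the problem is already hard for one-tuple targets. The two decision algorithms
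of \cite{CTV} are a separate contribution of that article, and we have not
discussed them.

The operation we use is not associative: for adjacent $x<y$ we have
$(x\cdot y)\cdot y=x$, while $x\cdot(y\cdot y)=0$. Our argument therefore says
nothing about inputs restricted to semigroups, groups or lattices. A natural
next step is to ask for which of these classes an equally short reduction
exists.

\begin{thebibliography}{9}

\bibitem{ACPV}
C.~Areces, M.~Campercholi, D.~Penazzi and P.~Ventura.
The complexity of definability by open first-order formulas.
\emph{Logic Journal of the IGPL}, 2020.
Statement numbers refer to arXiv:1904.04637.

\bibitem{AKS}
C.~Areces, A.~Koller and K.~Striegnitz.
Referring expressions as formulas of description logic.
In \emph{Proceedings of the Fifth International Natural Language Generation
Conference}, pages 42--49, 2008.

\bibitem{AD}
M.~Arenas and G.~I. Diaz.
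The exact complexity of the first-order logic definability problem.
\emph{ACM Transactions on Database Systems}, 41(2):13:1--13:14, 2016.

\bibitem{CTV}
M.~Campercholi, M.~Tellechea and P.~Ventura.
Two algorithms to decide quantifier-free definability in finite algebraic
structures. arXiv:2303.17017, 2023.

\bibitem{CV}
M.~Campercholi and D.~Vaggione.
Semantical conditions for the definability of functions and relations.
\emph{Algebra Universalis}, 76(1):71--98, 2016.

\bibitem{J}
M.~Jackson.
Flexible constraint satisfiability and a problem in semigroup theory.
arXiv:1512.03127, 2015.

\bibitem{K}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{MS}
G.~F. McNulty and C.~R. Shallon.
Inherently nonfinitely based finite algebras.
In \emph{Universal Algebra and Lattice Theory}, Lecture Notes in Mathematics
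1004, pages 206--231. Springer, 1983.

\bibitem{W}
R.~Willard.
Testing expressibility is hard.
In \emph{Principles and Practice of Constraint Programming (CP 2010)},
pages 9--23. Springer, 2010.

\end{thebibliography}

\end{document}
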